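# Reputational Learning with Forward-Looking Agents: A Cube-Root Law for Wrongful Ostracism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and van der Schaar showed that when myopic agents learn about one another through their links, a fixed share of the good agents is ostracized, however numerous and informative the links are. We show that foresight overturns this conclusion. We study a stationary continuum version of their model, with entry and exit, an arbitrarily weak background signal, and a positive mass of established agents known to be good. Links require mutual consent, there are no transfers, and no agent can affect what is learned about anyone else. Stationary equilibria exist. In every one of them, at any fixed discount rate, a fully connected network with large total signal precision $n$ wrongly ostracizes a share $n^{-1/3}$ of newcomers, up to logarithmic factors. Its distance from the complete information network has the same order. The reason is that outcasts link with each other to generate the evidence that readmits them. If newcomers may link with each other only within communities of mass $\lambda$, the rate is $(\lambda n)^{-1/3}$, provided that $\lambda n$ exceeds a power of $\log n$. If instead $\lambda n\to0$, as in a core-periphery network, and the background signal vanishes, the myopic loss returns at every discount rate.

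## I. Introduction

In many networks an agent needs partners in order to show that it deserves them. A bank demonstrates its soundness by trading, and a worker demonstrates ability by collaborating. An agent whose reputation falls loses its links, and with them the means of correcting a false impression.

Zhang and van der Schaar (2015) gave a tractable model of this feedback. A fixed share of their good agents is ostracized forever, regardless of the network and the speed of learning (their Proposition 1 and Theorem 1). Learning lowers every agent's *ex ante* welfare (Theorem 3). When one group's reputation is high enough, the optimal network forbids links among the remaining agents (Theorem 4). These results assume that agents are myopic. The authors consider a subsidy that prolongs experimentation, but leave open what forward-looking agents would do by themselves.

One might expect myopia to be harmless in a large network. Information about an outcast is a public good, so nobody wants to bear the cost of producing it. The outcast would gladly pay, but there are no transfers. We show that this reasoning fails because a link reveals information about *both* of its ends.

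As an example, consider two banks that have been shut out of the interbank market. Each expects to lose money by trading with the other. But each also acquires a public record, which may restore its access to the whole market. The two can therefore pay each other in kind. For this to work, the excluded banks must be numerous enough to keep each other busy. The more effective their market is, the faster they leave it, so its size must be determined in equilibrium.

Our main theorem determines this size in every stationary equilibrium of a continuum model with turnover. Let $n$ be the rate at which an agent linked to all newcomers generates information. For any fixed discount rate and large $n$, the outcasts in a fully connected network form a clique of mass $n^{-1/3}$, up to logarithmic factors. The share of wrongly ostracized agents and the share of wrong links have the same order. In particular the network converges to the complete information network, and for some parameters learning benefits every group.

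The theorem also shows how much connectivity is needed. It is enough that newcomers can link within communities of mass $(\log n)^C/n$, for a sufficiently large constant $C$. Communities of mass $o(1/n)$ leave the myopic loss in place as the background signal vanishes. Thus the links that a core-periphery design removes are the ones through which forward-looking agents repair their reputations.

We work directly with a continuum and do not prove convergence of finite networks to it. We also assume that some positive mass of agents, however small, is known to be good.

## II. Literature Review

### A. Relation to Theoretical Networks Literature

The learning technology is that of Zhang and van der Schaar (2015), including the idea that an agent's degree sets the speed of its reputation. Our equilibrium applies the pairwise stability of Jackson and Wolinsky (1996) at each instant, using continuation values. Dutta, Ghosal and Ray (2005) study farsighted network formation with known payoffs. Song and van der Schaar (2015) show that sufficiently patient agents can sustain a wide range of networks in *some* equilibrium by means of punishments, even when types are private. Our result uses neither patience nor punishments, and it covers all stationary equilibria of the continuum model.

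### B. Relation to Experimentation and Matching Literature

Free riding on public information is central to Bolton and Harris (1999) and Che and Hörner (2018). In Bergemann and Välimäki (1996), sellers pay for experimentation through prices. Terviö (2009) and Pallais (2014) show that too little talent is discovered when workers cannot make such payments. In our model free riding is complete and payments are impossible, yet talent is discovered.

The closest matching model is that of Anderson and Smith (2010), where a match produces both output and public information about the two partners. They assume transferable utility and study sorting. Mutual acceptance by cutoffs is standard in search without transfers (Burdett and Coles 1997; Adachi 2003). An individual agent's problem here resembles the control of experimentation speed in Moscarini and Smith (2001). We know of no earlier result on the equilibrium size of a market among outcasts.

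### C. Relation to Financial Networks Literature

Zhang and van der Schaar (2018) apply reputational learning to financial crises, in which banks with low reputations lose access to funding. Our results suggest that trade among such banks can have informational value even when both sides expect to lose from it.

## III. Model

### A. Overview

Time is continuous, and all qualities are measured net of the linking cost. An agent is *good* if its quality is positive. There are two groups.

- *Established agents* have mass $\beta>0$ and known qualities. These are distributed according to an atomless measure $\nu_0$ of mass $\beta$ on an interval $[b,b']$ with $b>0$.
- *Newcomers* have mass one. Each exits at rate one and is replaced. A newcomer's quality $q$ is drawn from $\mathcal N(a,1)$ with $a>0$, and nobody observes it.

The network constraint divides the newcomers into communities of mass $\lambda\in[0,1]$. Established agents may link with anyone. Two newcomers may link only if they are in the same community. Thus $\lambda=1$ is the fully connected network and $\lambda=0$ is the core-periphery network.

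A link requires mutual consent. An agent's flow payoff is the total quality of its partners. Agents discount at rate $r\in[0,\infty)$, so a newcomer's effective discount rate is $R=1+r$.

### B. Reputation and Learning Speed

Links generate public Brownian signals about both ends. The posterior on a newcomer's quality is $\mathcal N(x,1/s)$. We call $x$ its *reputation*, $s$ its *precision*, and $(x,s)$ its *state*. If its partners have mass $k$, then
$$\dot s=\epsilon+nk=n\kappa,\qquad \kappa=\eta+k,\quad \eta=\epsilon/n .$$
This corresponds to $N$ newcomers whose links each have precision $n/N$, with $N$ very large. The background signal $\epsilon\in(0,1]$ keeps the process from stopping altogether. Our bounds are uniform in $\epsilon$, so it may vanish arbitrarily fast.

Let $X_u$ be the reputation when the precision is $u$. Links affect only the speed at which this path is traversed. The path is a Brownian motion started at $a$ and run for time $1-1/u$, and $X_\infty=q$. Equivalently,
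$$X_u=q+\frac{a-q+W_{u-1}}{u},\tag{1}$$
where $W$ is a standard Brownian motion independent of $q$. We write $z=x\sqrt s$ and $Z_u=X_u\sqrt u$. The posterior probability that the agent is good is $\Phi(Z_u)$.

### C. Equilibrium

Let $V(x,s)$ be a newcomer's continuation value. One agent's link has no effect on what is learned about its partner. It does speed up learning about the agent itself, and we denote the resulting loss per unit mass of links by $\theta(x,s)$. This loss can be negative. A link to an agent of reputation $x'$ is then worth $x'-\theta$, so $\theta$ is the agent's *cutoff*. Two agents who may link do so exactly when each one's reputation is at least the other's cutoff.

Nothing is learned about established agents, so their cutoff is zero. Communities therefore do not interact, and we study one of them. Let $\nu$ be the measure of pairs $(x',\theta')$ among a newcomer's potential partners, and put
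$$G(x,\vartheta)=\int \mathbf 1\{\theta'\le x\}\,(x'-\vartheta)^+\,d\nu-\eta\vartheta .$$

A **stationary equilibrium** consists of a bounded continuous $V$, a Borel function $\theta$ and a measure $\nu$ with the following properties.

- **(E1)** $RV(x,s)=G(x,\theta(x,s))$ at every state.
- **(E2)** From every state $(x,s)$, the process $V(X_u,u)+\frac1n\int_s^u\theta(X_v,v)\,dv$ is a martingale.
- **(E3)** $\nu$ consists of the established agents, plus $\lambda$ times the law of the reputation and cutoff of a random newcomer. This newcomer has an independent exponential age with mean one, and its degree at each state is $k(x,s)=\nu\{\theta'\le x,\ x'\ge\theta(x,s)\}$.

For smooth $V$, (E2) says that $\theta=-n(V_s+V_{xx}/2s^2)$, and (E1) is the Bellman equation. A *plan* chooses any part of the willing partners at each moment, as a function of the agent's history.

**Proposition 1.** *A stationary equilibrium exists. In any stationary equilibrium, $V$ is the highest payoff over all plans, and the cutoff $\theta$ attains it.*

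*Proof.* See appendix. ∎

Let $S$ be the precision of a random newcomer. Let $t_u=\int_1^u dv/(n\kappa)$ be the age at which its precision would reach $u$. For any nonnegative functional $\phi_u$ of the path,
$$\mathbb E[\phi_S]=\mathbb E\int_1^\infty e^{-t_u}\phi_u\,\frac{du}{n\kappa(X_u,u)} .\tag{2}$$

## IV. Network Dynamics and Stability

An agent with a negative reputation is refused by every established agent. We therefore measure *wrongful ostracism* by
$$\mathcal W=\mathbb P(q>0,\ X_S<0).$$

The *complete information network* contains a permitted link exactly when both ends are good. Let $\mathcal E$ be the sum of two probabilities. The first is that the equilibrium network disagrees with it on a random newcomer and a random established agent. The second is that they disagree on two independent newcomers of one community. Clearly $\mathcal W\le\mathcal E$.

### A. Myopia and Core-Periphery Networks

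We first recover the loss found by Zhang and van der Schaar.

**Proposition 2.** *Let $n\to\infty$ and $\epsilon\to0$. Suppose either that agents are myopic, so that $\theta\equiv0$, or that $\lambda n\to0$. Then $\mathbb E[k;\ \inf_uX_u<0]\to0$ and $\liminf\mathcal E\ge\Phi(-a)$.*

*Proof.* In both cases an agent with negative reputation has $\dot s\le\epsilon'$ for some $\epsilon'\to0$. Fix a path that is negative on $[u_1,u_2]$. Conditional on this path, (2) gives $\mathbb E[k;S\le u_2]\le u_2/n$, and $\mathbb P(S>u_2)\le e^{-(u_2-u_1)/\epsilon'}$. Bounded convergence proves the first claim. By the reflection principle, $\mathbb P(q>0,\ \inf X<0)=\Phi(-a)$. These good agents have a vanishing mass of links, which proves the second claim. ∎

### B. Forward-Looking Agents

Write $L=\log n$ and $m=\lambda n$. Call a newcomer *eager* if $x\ge-2L$ and $\theta\le-2L$. The eager agents of a community are all linked with each other. Let $\Delta$ be their share of the community.

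**Theorem 1.** *Fix $a$, $\nu_0$ and $r$. There are constants $A$ and $n_0$ such that the following holds whenever $n\ge n_0$, $\epsilon\in(0,1]$ and $m\ge L^A$. In every stationary equilibrium,*
$$L^{-A}m^{-1/3}\le\mathcal W\le\mathcal E\le L^{A}m^{-1/3}.$$
*Moreover, every eager agent has a negative reputation, and $L^{-A}m^{-1/3}\le\Delta\le L^Am^{-1/3}$.*

*Proof.* See appendix. ∎

The exponent has a simple explanation. A clique of share $\Delta$ gives each member precision about $m\Delta$ in a lifetime. This leaves unresolved the agents whose quality is within $(m\Delta)^{-1/2}$ of zero, and they are the ones who stay in the clique. Hence $\Delta\approx(m\Delta)^{-1/2}$, or $\Delta\approx m^{-1/3}$.

The main difficulty is to exclude self-fulfilling pessimism. An outcast who expects to find no partners after a further setback has little reason to experiment, and so might refuse other outcasts. We show that such expectations unravel. Agents would accumulate just above the reputation at which partners run out. There they would be slow but still have something to gain, so they would be eager. Being eager, they would supply the missing partners.

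## V. Impact of Learning and Network Design

A newcomer's *ex ante* welfare in flow units is $RV(a,1)$. Put $\bar b=\int x\,d\nu_0$ and $g=\mathbb E[q^+]$, and note that $g>a$.

**Corollary 1.** *Consider any sequence of stationary equilibria with $n\to\infty$.*

1. *If $\lambda\ge n^{-\gamma}$ for a fixed $\gamma<1$, then $RV(a,1)=\Phi(a)(\bar b+\lambda g)+o(1)$. The average flow payoff of established agents tends to $\bar b+g$.*
2. *If $\lambda=0$ and $\epsilon\to0$, then $\limsup RV(a,1)\le(2\Phi(a)-1)\,\bar b$.*

*Proof.* By Cauchy–Schwarz, flow payoffs differ from their complete information values by $O(\sqrt{\mathcal E})$ in mean absolute value. Since $Re^{-Rt}\le Re^{-t}$, the same holds for discounted averages. Theorem 1 now gives part 1.

For part 2, a newcomer's flow payoff is at most $\min(\bar b,b'k)$. Apply Proposition 2, together with $\mathbb P(\inf X\ge0)=2\Phi(a)-1$. ∎

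Without learning, everyone in the fully connected network receives $\bar b+a$. For large $n$, learning therefore benefits both groups whenever $\Phi(a)(\bar b+g)>\bar b+a$. This holds, for example, when $\bar b<1/\sqrt{2\pi}$ and $a$ is small. With myopic agents, Zhang and van der Schaar found that learning always hurts.

The corollary also gives a new role to links within the periphery. Take $\lambda=n^{-1/2}$, so that these links yield negligible direct payoffs. Allowing them still raises a newcomer's welfare from at most $(2\Phi(a)-1)\bar b$ to $\Phi(a)\bar b$ in the limit. The whole gain comes from restored access to the core. This comparison holds the core's quality fixed while learning becomes fast, whereas their Theorem 4 holds the speed fixed while the core's quality grows.

## VI. Conclusion

In the stationary model studied here, any fixed degree of foresight makes wrongful ostracism vanish as the network becomes more informative, provided that outcasts have enough access to one another. Their clique shrinks as learning improves, which produces the cube-root rate.

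We have not determined the exact logarithmic factor. Nor have we settled whether pessimistic equilibria can survive when there are no established agents. It would also be interesting to study finite networks, where agents can condition on each other's identities.

## Appendix

Throughout, $f$ denotes the total reputation of an agent's partners, which is its expected flow payoff.

### Proof of Proposition 1

*Optimality.* Any set of willing partners satisfies $f-\theta\kappa\le G(x,\theta)=RV$, with equality for the equilibrium set. By (E2), $V$ has drift $-\theta\kappa$ in calendar time. So the bounded process $e^{-Rt}V+\int_0^te^{-Rt'}f\,dt'$ is a supermartingale under every plan and a martingale under the equilibrium plan. This proves optimality.

It also shows that, for every plan and stopping precision $\tau$, with time measured from the initial state,
$$V(x,s)\ge\mathbb E\Big[\int_0^{t_\tau}e^{-Rt}f\,dt+e^{-Rt_\tau}V(X_\tau,\tau)\Big].\tag{3}$$

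*Existence.* Put $\bar\kappa=2+\beta$ and $H=\bar b+\sqrt{1+a^2}$. Define the finite atomless measure
$$\varrho(dx)=\epsilon^{-1}\int_1^\infty e^{-(u-1)/(n\bar\kappa)}\,\mathbb P(X_u\in dx)\,du .$$
Let $\mathcal K$ be the set of laws $\pi$ of $(x,\theta)$ such that $|\theta|\le H/\eta$, $\int x^2d\pi\le1+a^2$, and the $x$-marginal is at most $\varrho$. It is convex and weakly compact. It is nonempty, since it contains the law of an isolated newcomer with cutoff zero.

Given $\pi\in\mathcal K$, form $\nu$ as in (E3). The function $G(x,\cdot)$ has slopes in $[-\bar\kappa,-\eta]$, and $0\le G(x,0)\le H$. Let $\vartheta(x,v)$ solve $G(x,\vartheta)=Rv$, and put $\gamma=R/\epsilon$. Consider the operator
$$\mathcal TV(x,s)=\mathbb E\int_s^\infty e^{-\gamma(u-s)}\Big[\gamma V(X_u,u)+\tfrac1n\vartheta\big(X_u,V(X_u,u)\big)\Big]du .$$
The bracket is nondecreasing in $V$, with slope at most $\gamma-R/(n\bar\kappa)$. Also $\vartheta(x,0)\ge0\ge\vartheta(x,H/R)$. So $\mathcal T$ is a contraction on the Borel functions with values in $[0,H/R]$.

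Its fixed point $V$ is continuous by Gaussian smoothing. With $\theta=\vartheta(x,V)$, (E1) holds, and integration by parts gives (E2). Let $\Psi(\pi)$ be the resulting law of a random newcomer's reputation and cutoff. By (2) and optional stopping, $\Psi(\pi)\in\mathcal K$.

Suppose $\pi_l\to\pi$. Then $G_l(x,\cdot)\to G(x,\cdot)$ for every $x$ that is not an atom of the cutoff marginal of $\pi$. By dominated convergence, the iterates $\mathcal T_l^j0$ converge pointwise as $l\to\infty$. The contraction constant is uniform, so $V_l\to V$ pointwise and $\theta_l\to\theta$ almost everywhere.

Reputations have no atoms under $\nu$, so also $k_l\to k$ almost everywhere. Formula (2) then gives $\Psi(\pi_l)\to\Psi(\pi)$. By the Schauder–Tychonoff theorem, $\Psi$ has a fixed point. ∎

### Proof of Theorem 1

Positive constants $c,C$ depend only on $a,\nu_0,r$. We write $\alpha\lesssim\alpha'$ if $\alpha\le L^C\alpha'$. The symbol $\omega$ denotes a term smaller than every power of $1/n$. We take $n$ large and choose $A$ last, so that each positive power of $m$ used below dominates each power of $L$ used below.

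Define two nondecreasing functions,
$$h(x)=G(x,0),\qquad M(x)=\eta+\nu\{\theta'\le x\}.$$
Here $h(x)$ is the best flow payoff available at reputation $x$, and $M(x)$ is the largest available value of $\kappa$. We have $M\ge\beta$ on $[0,\infty)$ and $nM\ge m\Delta$ on $[-2L,\infty)$. Every eager agent has $n\kappa\ge m\Delta$.

Let $\mathcal G$ be the event that the random newcomer has age at most $L^2$, that $\sup_u|X_u|\le L$, and that $|X_u-q|\le L/\sqrt u$ for all $u\le n^2$. By (1) and a union bound over dyadic intervals, $\mathbb P(\mathcal G^c)=\omega$. On $\mathcal G$ we have $S\le\bar s:=CnL^2$.

#### Step 1: Values and speeds

Reputations have sub-Gaussian tails. Hence any set of partners of mass $k$ satisfies
$$|f|\le Lk+\omega\qquad\text{and}\qquad|f|\le Ck^{3/4}.\tag{4}$$
In equilibrium $RV=f-\theta\kappa$. So an agent with $x\ge-2L$ who is *not eager* satisfies
$$\kappa\ge c(V/L)^{4/3},\qquad\text{and}\qquad\kappa\ge cV/L\ \text{ if }V\ge n^{-3}.\tag{5}$$

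**Lemma 1.** *Put $w=L/\sqrt s$.*

*(a) $0\le RV\le h(\infty)\le C$, and $|RV-h(x)|\le h(x+w)-h(x-w)+\omega$.*

*(b) $V\ge c\min(1,z^+)$.*

*(c) If $x>-y$ and $1\le v\le nM(-y)$, then*
$$V(x,s)\ge c\,\mathbb E\Big[\min(1,Z_{s+v}^+);\ \min_{[s,s+v]}X>-y\Big]-CLv/n .$$

*(d) If $x\ge0$, then $\beta\theta^-\le(RV-h(x))^+$ and $\beta\min(\theta^+,b)\le(h(x)-RV)^+$.*

*Proof.* (a) Every plan earns at most $h(X)$ per unit time, and accepting all willing partners of nonnegative reputation earns exactly this. The future path stays within $w$ of $x$ with probability $1-\omega$.

(b) Link with the established agents until $X$ hits zero. With probability $2\Phi(z)-1$ it never does.

(c) Keep $n\kappa=v$ until $X$ hits $-y$ or the precision reaches $s+v$. This takes at most one unit of time. Apply (3), (4) and part (b).

(d) For $x\ge0$, the established agents make the slope of $G(x,\cdot)$ at most $-\beta$ on $(-\infty,b]$. Compare $G(x,\theta)=RV$ with $G(x,0)=h(x)$. ∎

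By (a) and (d), agents with $x\ge0$ have $\theta\ge-C$. So eager agents have negative reputations, as the theorem asserts. By (b) and (5),
$$\kappa\ge c\min(1,z)/L\qquad\text{for }x\ge n^{-2}.\tag{6}$$

#### Step 2: Agents in good standing are nearly myopic

**Lemma 2.** *Put $J=\mathbb E[X_S^+\min(|\theta|,1)]$ and $Q=\mathbb E[X_S^+\theta^-]$. Then $J\lesssim n^{-1}$ and $Q\lesssim n^{-3/2}$.*

*Proof.* The measure $dh$ is the distribution of cutoffs under $\nu$, weighted by positive reputation. Hence
$$\int\min(|y|,1)\,dh(y)=\lambda J,\qquad\int_0^\infty h(-y)\,dy=\lambda Q.\tag{7}$$
The density of $X_u$ is at most $p_u=(1-1/u)^{-1/2}$. So (2) gives, for $\phi\ge0$,
$$\mathbb E[\phi(X_S,S);\mathcal G]\le\frac1n\int_1^{\bar s}p_u\int_{-L}^L\frac{\phi(x,u)}{\kappa(x,u)}\,dx\,du.\tag{8}$$
Note that $\int_1^{\bar s}p_uu^{-1}du\lesssim1$ and $\int_1^{\bar s}p_uu^{-1/2}du\lesssim\sqrt n$. The event $\mathcal G^c$ contributes $\omega$ to both $J$ and $Q$. Write $w=L/\sqrt u$.

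*States with $2w<x\le L$.* Here $\kappa\gtrsim1$ by (6). By Lemma 1(a) and (d), both $\min(|\theta|,1)$ and $\theta^-$ are at most $C(h(x+w)-h(x-w))+\omega$. If $x-w<y\le x+w$, then $x\le2L\min(y,1)$. So Fubini's theorem and (7) give
$$\int_{2w}^Lx\,\big(h(x+w)-h(x-w)\big)\,dx\le4wLJ .$$
By (8), these states contribute $\lesssim n^{-1/2}J+\omega$ to each of $J$ and $Q$.

*States with $0\le x\le\min(2w,L)$.* Those with $x<n^{-2}$ contribute at most $n^{-2}$ to $J$. For the others, (6) gives $x/\kappa\lesssim w$, so by (8) they contribute $\lesssim1/n$. Thus $J\lesssim1/n+n^{-1/2}J$, and the first claim follows.

If $\theta<0$ at such a state, then $\kappa\ge\beta$. Also $\beta\theta^-\le h(\infty)-h(x)\le J/\min(x,1)$, so $x\theta^-\lesssim J$. By (8) these states contribute $\lesssim n^{-1/2}J$ to $Q$. Hence $Q\lesssim n^{-1/2}J+\omega\lesssim n^{-3/2}$. ∎

#### Step 3: Outcasts have few links

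Put $y_0=m^{-1/3}$. Call a newcomer

- *marginal* if $|q|\le y_0$;
- *unsettled* if $|q|>y_0$ and $S<16L^2/q^2$;
- *settled* otherwise.

Marginal agents have probability at most $y_0$. On $\mathcal G$, settled agents have $|X_S-q|\le|q|/4$. By (2),
$$\mathbb E[k;\text{ unsettled}]\le\frac1n\,\mathbb E\big[16L^2q^{-2};\ |q|>y_0\big]\lesssim\lambda m^{-2/3}.\tag{9}$$

**Lemma 3.** *For independent newcomers $i,j$ of one community, with current reputations $x_i,x_j$,*
$$\mathbb P\big(i\text{ and }j\text{ are linked},\ x_i\le-m^{-2/5},\ j\text{ is not marginal}\big)\lesssim m^{-2/3}.$$

*Proof.* We may assume that $\mathcal G$ holds for $j$. The case of unsettled $j$ is covered by (9).

If $j$ is settled and good, then $x_j\ge y_0/2$, and the link requires $\theta_j\le-m^{-2/5}$. This has probability at most $2Qm^{2/5}/y_0\lesssim m^{-23/30}$.

It remains to treat $j$ settled with $q_j<0$. Let $\tau=\inf\{u:X_u\le-3L/\sqrt u\}$. On $\mathcal G$, such an agent has $S\ge\tau$. Also, on $\mathcal G\cap\{S\ge\tau\}$ we have $q\le-2L/\sqrt\tau$, and therefore $X_S\le q/2<0$.

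In equilibrium $V$ has drift $RV-f$. Since $R\ge1$ and $V\ge0$,
$$\mathbb E[f;\ S\ge\tau]=\mathbb E\big[e^{-t_\tau}V(X_\tau,\tau)\big]+(R-1)\,\mathbb E\int_{t_\tau}^\infty e^{-t}V\,dt\ \ge\ 0 .$$
Write $f=f_+-f_-$, separating partners of positive and negative reputation. Then $f_+\le h(X_S)$, so by (7)
$$\mathbb E[f_-;\ S\ge\tau]\le\mathbb E[h(q/2);\ q<0]+\omega\le\lambda Q+\omega .$$
The left side is at least $\lambda m^{-2/5}$ times the probability that we are bounding. That probability is therefore $\lesssim m^{2/5-3/2}$. ∎

We next single out paths that must pass through a stretch of negative reputation. Put $\zeta=\sqrt{8\log L}$. For $m^{-2/5}\le y\le m^{-1/25}$, let $B_y$ be the event that

- $0<q<y/10$;
- $X_u\ge-\zeta/\sqrt u$ for $1\le u\le y^{-2}$;
- $-\frac32y\le X_u\le-y$ for $y^{-2}\le u\le2y^{-2}$.

We claim that
$$\mathbb P(B_y)\ge cy.\tag{10}$$
The first condition has probability at least $cy$ and is independent of $W$. Given it, (1) shows that the third condition holds if $W_{u-1}/u\in[-1.5y,-1.2y]$ on that interval. By scaling, this has probability at least $c$. The second condition holds if $W_{u-1}\ge-\zeta\sqrt u$ for all $u\le n$. By a dyadic union bound this fails with probability at most $CLe^{-\zeta^2/4}=o(1)$. This proves (10).

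Now let $y\le y_0$. An agent with negative reputation has no established partners. Its links to marginal agents have mass at most $\lambda y_0$. So (2) and Lemma 3 give
$$e^{-1}y^{-2}\,\mathbb P(B_y,\ t_{2/y^2}\le1)\le n\,\mathbb E[\kappa;\ X_S\le-y,\ |q|\le y_0]\lesssim m^{1/3}.$$
We may therefore fix $y_*=m^{-1/3}L^{-A_1}$, with $A_1$ a large constant, such that
$$\mathbb P\big(B_{y_*},\ t_{2/y_*^2}\le1\big)\le y_*/L.\tag{11}$$

#### Step 4: Partners do not run out at a moderate reputation

This step makes the theorem uniform in $\epsilon$.

**Lemma 4.** $nM(-2\zeta)\ge m^{1/10}/2$.

*Proof.* Put $Y=2\zeta+1$ and $K=m^{-1/10}$. For $x\le0$ define the continuous function
$$T(x)=\int_x^0\frac{y-x}{nM(y)}\,dy .$$
Since $T(-Y)\ge1/(2nM(-2\zeta))$, it suffices to show that $T(-Y)<K$. Suppose not, and choose $x_0\in[-Y,0)$ with $T(x_0)=K$. Monotonicity of $M$, together with $M(0)\ge\beta$, gives
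$$nM(y)\ge(y-x_0)^2\qquad\text{for }x_0<y<1.\tag{12}$$

We use two standard formulas for Brownian motion started at $x$ and killed at $x_0$. Its occupation density at $y$ is $2\min(x-x_0,\,y-x_0)$. Its transition density at time $v$ is
$$(2\pi v)^{-1/2}e^{-(y-x)^2/2v}\big(1-e^{-2(x-x_0)(y-x_0)/v}\big).$$
Because $Y^2\le C\log L$, this density is $\gtrsim(x-x_0)(y-x_0)$ for $v\in[\frac14,1]$ and $x,y\in(x_0,a+2]$. At precisions up to 4, Brownian time and precision differ by a factor of at most 16.

*Values near $x_0$.* We claim that
$$V(x,s)\gtrsim\min(1,x-x_0)\qquad\text{for }x>x_0,\ s\le2.\tag{13}$$
For $x\ge1$ this is Lemma 1(b). Otherwise, accept every willing partner until the precision $\tau$ at which $X$ leaves $(x_0,1)$, or until precision 4 if that comes first. The transition density gives $\mathbb P(X_\tau=1)\gtrsim x-x_0$.

From an intermediate point $y$, the chance of leaving at 1 is at most $y-x_0$. Hence
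$$\mathbb E[t_\tau;\ X_\tau=1]\le C(x-x_0)\int_{x_0}^1\frac{y-x_0}{nM(y)}\,dy\le C(x-x_0)(K+Y/n).$$
It follows that $\mathbb E[e^{-Rt_\tau};X_\tau=1]\gtrsim x-x_0$. By (4) and (12), the expected loss on the way is at most
$$C(x-x_0)\int_{x_0}^1\frac{M(y)^{3/4}}{nM(y)}\,dy\le C(x-x_0)\,n^{-3/4}\sqrt Y .$$
Since $V(1,\cdot)\ge c$, inequality (3) proves (13).

*Time spent above $x_0$.* Follow a newborn agent in equilibrium. Let $\tau$ now be the precision at which it hits $x_0$, or 2 if that is smaller. By (5) and (13), its expected time before $\tau$ in states that are not eager is
$$\lesssim\frac1n\Big(1+\int_{x_0}^{x_0+1}(y-x_0)^{1-4/3}\,dy\Big)\lesssim\frac1n .$$
On the other hand,
$$t_\tau\ge\hat t:=\int_1^\tau\frac{\mathbf 1\{X_u<0\}}{nM(X_u)}\,du .$$
The transition density gives $\mathbb E\hat t\gtrsim K$. From any state, the expected remainder of $\hat t$ is at most $8K$. The Markov property then gives $\mathbb E\hat t^2\le16K\,\mathbb E\hat t$. Therefore
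$$\mathbb E\min(t_\tau,1)\ge\mathbb E\hat t-\mathbb E\hat t^2\gtrsim K .$$

All but $L^C/n$ of this expected time is spent being eager, so $\Delta\gtrsim K$. But then
$$K=T(x_0)\le\frac{Y^2}{m\Delta}\lesssim\frac1{mK},$$
which is impossible. ∎

#### Step 5: The clique is large

**Lemma 5.** $\Delta>y_*/L^2$.

*Proof.* Suppose that $\Delta\le y_*/L^2$. We show by descent that
$$nM(-y)\ge L/y^2\qquad\text{for }y_*\le y\le2\zeta.\tag{14}$$
Lemma 4 gives this for $y\ge m^{-1/25}$. Take $y\in[y_*,m^{-1/25}]$ and assume (14) on $[2y,2\zeta]$.

We first check that $V\gtrsim1$ at every state $(x,u)$ visited on $B_y$ up to precision $2y^{-2}$. Apply Lemma 1(c) with $v=u$. Its loss term is $\lesssim m^{-1/3}$.

- If $u\le y^{-2}$, place the barrier at $-2\zeta/\sqrt u$. This is allowed because $nM(-2\zeta/\sqrt u)\ge Lu/(4\zeta^2)\ge u$. By scaling, the expectation in Lemma 1(c) is at least $ce^{-C\zeta^2}\gtrsim1$.
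- If $y^{-2}\le u\le2y^{-2}$, place the barrier at $-2y$. This is allowed because $nM(-2y)\ge L/(4y^2)\ge u$. The expectation is at least $c$.

By (5), $\kappa\gtrsim1$ at all of these states that are not eager. So on $B_y$, the total time spent in them is $\lesssim y_*^{-2}/n\lesssim m^{-1/3}$.

The expected time spent being eager before age one is at most $e\Delta\le ey/L^2$. By Markov's inequality and (10), there is a constant $C_1$ such that
$$\mathbb P\big(B_y,\ t_{2/y^2}\le C_1/L^2\big)\ge cy.\tag{15}$$
On $B_y$, passing from precision $y^{-2}$ to $2y^{-2}$ takes time at least $y^{-2}/(nM(-y))$. Hence $nM(-y)\ge L^2/(C_1y^2)$, which proves (14) at $y$.

The descent thus reaches $y_*$, where (15) contradicts (11). ∎

#### Step 6: Completion of the proof

Put $u_1=my_*/L^2$ and $s_1=u_1/L$. Both equal $m^{2/3}$ up to powers of $L$. By Lemma 5, $nM(-2L)\ge m\Delta\ge u_1$.

*Good agents settle quickly.* Consider a state with $s\le s_1$ and $\Phi(z)\ge y_0$, so that $z\ge-\sqrt L$. Apply Lemma 1(c) with $v=u_1$ and barrier $-2L$. The barrier is hit with probability $\omega$.

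Put $\delta=s/(s+u_1)$, which is at most $1/L$. Then
$$\mathbb P(Z_{s+u_1}\ge1)=\Phi\Big(\frac{z-\sqrt\delta}{\sqrt{1-\delta}}\Big)\ge c\,\Phi(z).$$
The inequality is immediate for $z\ge0$. For $z<0$ the argument is at least $z-3/\sqrt L$, and we use $(\log\Phi)'(z)\le1+|z|$.

Thus $V\ge cy_0-CLu_1/n\ge cy_0/2$. If the agent is not eager, (5) gives $n\kappa\ge u_1$. If it is eager, then $n\kappa\ge m\Delta\ge u_1$ as well.

Since $\Phi(Z_u)$ is the posterior probability of being good, optional stopping gives
$$\mathbb P\big(q>0,\ \Phi(Z_u)<y_0\text{ for some }u\big)\le y_0 .$$
Put $y_1=4L/\sqrt{s_1}$. Outside this event, an agent with $q>y_1$ is settled by age $16L^2/(q^2u_1)$. Hence
$$\mathbb P(\text{good and unsettled})\le y_0+y_1+\mathbb E\Big[\frac{16L^2}{q^2u_1};\ q>y_1\Big]\lesssim m^{-1/3}.\tag{16}$$

*Upper bound on $\mathcal E$.* Discard the pairs that contain a marginal agent or an agent outside $\mathcal G$. They have probability at most $Cy_0$.

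Consider links that are present but should not be. Those with an unsettled end have probability $\lesssim m^{-2/3}$ by (9). In the others, one end is settled with $q<0$, so its reputation is at most $-y_0/2\le-m^{-2/5}$. Established agents refuse it, and Lemma 3 bounds its links to newcomers.

Consider links that are absent but should be present. By (16) we may assume that neither end is unsettled. Both reputations are then at least $y_0/2$, so one end is a newcomer with $\theta>y_0/2$. By Lemma 2,
$$\mathbb P(X_S\ge y_0/2,\ \theta>y_0/2)\le4J/y_0^2\lesssim m^{-1/3}.$$
Therefore $\mathcal E\lesssim m^{-1/3}$.

*Lower bound on $\mathcal W$.* Let $x\ge0$ and $s\le m^{3/4}$. Apply Lemma 1(c) with $v=\sqrt m$ and barrier $-2L$. The variable $Z_{s+v}$ is normal, with nonnegative mean and variance $v/s\ge m^{-1/4}$. So $V\ge cm^{-1/8}$, and (5) gives $\kappa\gtrsim m^{-1/8}$. The total time that any agent spends in such states is therefore $\lesssim m^{7/8}/n\le m^{-1/8}$.

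By (10) and (11), with probability at least $cy_*$ an agent is good and still has precision below $2y_*^{-2}\le m^{3/4}$ at age one. Such an agent has a negative reputation for at least half of its first unit of time. Hence $\mathcal W\ge cy_*\gtrsim m^{-1/3}$.

*Size of the clique.* Lemma 5 gives the lower bound on $\Delta$. On $\mathcal G$, an eager agent is marginal, unsettled, or settled with $q<0$. Let the last two kinds have shares $\Delta_1$ and $\Delta_2$. Eager agents are all linked with each other. So (9) gives $\Delta_1^2\lesssim m^{-2/3}$, and Lemma 3 gives $\Delta_2^2\lesssim m^{-2/3}$. Thus $\Delta\le y_0+\Delta_1+\Delta_2+\omega\lesssim m^{-1/3}$. ∎
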